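# Norm regularisation learns infinite width networks from finite teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite sample, weight decay on all the parameters of a one hidden layer ReLU network selects finitely many neurons. This work determines whether that sparsity survives when data is unlimited and the labels come from a finite network. For a regular input density $p$, every finite teacher is learnt by a finite network if and only if the input is unidimensional and $(1+x^2)^{-3/2}/p(x)$ is convex. The standard Gaussian law and the uniform law on $[-1,1]$ both violate this condition.

In dimension one, the penalty on the biases is responsible. From $n$ noiseless values of a teacher with two kinks, it can produce $n-3$ kinks, whereas $12$ suffice without it. In higher dimension, infinite width occurs on open sets of teachers for every regular density. For standard Gaussian inputs, two teacher neurons are enough.

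## 1 Introduction

Weight decay acts on a one hidden layer ReLU network as an $\ell_1$ penalty on its neurons, so it is expected to select narrow networks. Boursier and Flammarion (2023) made this expectation precise for unidimensional data. When the biases are penalised, the minimal norm interpolator is unique and has at most $n-1$ kinks. Under a condition met by dense samples of a piecewise linear function, it is even a sparsest interpolator. These guarantees are lost when the biases are free (Savarese et al., 2019; Debarre et al., 2022).

Interpolation corresponds to a vanishing regularisation on a fixed sample. It does not tell whether a positive regularisation keeps the network narrow as the sample grows. One cannot expect this for a smooth target, which itself has infinite width. The natural test is a target that is already a finite network.

**Question 1.** *With unlimited data from a finite teacher, does weight decay learn a finite network?*

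**Question 2.** *Does penalising the biases help or hinder this form of sparsity?*

In any dimension, all minimisers of the empirical problem have finite width, with bounds polynomial in $n$ (de Dios and Bruna, 2020; Del Grande et al., 2026). Kim et al. (2025) show that they need not be unique, and Drabik et al. (2026) solve univariate classification. These results rest on the finiteness of the sample. Akiyama and Suzuki (2021) recover the width of the teacher under weak regularisation, provided that its neurons are orthogonal.

More generally, Duval and Peyré (2015) prove that a sparse measure keeps its number of atoms under a non-degeneracy condition, and that spurious atoms can appear otherwise. The fast convergence rates of Chizat (2022) assume a finite, non-degenerate minimiser. On the negative side, Pieper and Petrosyan (2022) point out that the convex penalty need not give finite networks with infinite data. In denoising, Hintermüller et al. (2017) show that weighting a total variation penalty can create features absent from the signal. To our knowledge, Question 1 has not been answered, even in dimension one.

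**Contributions.** Section 2 introduces the setting and states Theorem 1, which answers Question 1 in every dimension.

Section 3 treats unidimensional data and answers Question 2. The comparison known for interpolation is reversed: free biases always allow $O(k)$ kinks for a teacher with $k$ kinks, whereas penalised biases can force a continuum of them.

Section 4 treats multidimensional data. Its key step shows that a curve of neurons cannot break into isolated neurons when the target is perturbed. Finite width thus fails on open sets of teachers, and no genericity assumption restores it.

The main text gives the ideas, and the Appendix contains the complete proofs.

## 2 Regularised estimators

Let $P$ be the law of the input $x\in\mathbb R^d$, and let $\|\cdot\|_P$ be the norm of $L^2(P)$. For $\theta=(w,b)\in\mathbb R^{d+1}$, write $\sigma_\theta(x)=(w\cdot x+b)_+$. A *finite network* is a function $A+\sum_{j\le k}a_j\sigma_{\theta_j}$, where the affine function $A$ is a free skip connection. Weight decay charges it $\frac\lambda2\sum_j(a_j^2+|\theta_j|^2)$.

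After the usual rescaling, training at unrestricted width on a target $f^*\in L^2(P)$ amounts to solving

$$
\min_{\mu,A}\ \tfrac12\|f_{\mu,A}-f^*\|_P^2+\lambda\|\mu\|_{\rm TV},\qquad f_{\mu,A}=A+\int_{\mathbb S^d}\sigma_\theta\,d\mu(\theta).\tag{1}
$$

The *width* of $\mu$ is the cardinality of its support. A *finite teacher* is a target that is a finite network. Centred label noise only adds a constant to the population objective. Training on a noiseless sample corresponds to choosing the empirical law as $P$.

For $R\in L^2(P)$, define the certificate $\eta_R(\theta)=\mathbb E[R\sigma_\theta]$ and the closed convex set

$$
\mathcal C=\{R\in L^2(P):\ R\perp\text{affine functions},\ |\eta_R(\theta)|\le|\theta|\text{ for all }\theta\}.
$$

For $R\in\mathcal C$, the function $\eta_R$ is even, because $\sigma_\theta-\sigma_{-\theta}$ is affine. The following optimality conditions are standard.

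**Lemma 1.** *Assume that $P$ has finite variance and is not carried by a hyperplane. Then (1) has a minimiser. A pair $(\mu,A)$ is a minimiser if and only if the residual $R=(f^*-f_{\mu,A})/\lambda$ belongs to $\mathcal C$ and $\eta_R=\pm1$ on the support of $\mu_\pm$. In that case, $R$ is the orthogonal projection of $f^*/\lambda$ on $\mathcal C$.*

All minimisers therefore define the same *estimator* $f_\lambda\in L^2(P)$.

**Assumption 1.** *$P$ has a density $p$ satisfying the following.*

- *If $d=1$, the variance is finite, and $p$ is positive and $C^2$ on an open interval $J$ and zero elsewhere.*
- *If $d\ge2$, $p$ is positive and $C^2$ on $\mathbb R^d$, and its derivatives of orders $0,1,2$ are $O(e^{-\kappa|x|})$ for some $\kappa>0$.*

**Theorem 1.** *Let Assumption 1 hold and let $\lambda>0$. Problem (1) has a minimiser of finite width for every finite teacher if and only if $d=1$ and*

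$$
q(x)=\frac{1}{(1+x^2)^{3/2}\,p(x)}
$$

*is convex on $J$.*

Multiplying $f^*$ and $\lambda$ by the same positive constant only rescales the minimisers. Theorem 1 thus follows from Theorems 2 and 5 below. Its negative part is visible on finite samples.

**Corollary 1.** *Let Assumption 1 hold, and let $f^*$ be a finite teacher for which (1) has no minimiser of finite width. Train with the same $\lambda$ on $n$ i.i.d. inputs with noiseless labels. Almost surely, the smallest width of a minimiser tends to infinity with $n$.*

**Remark 1.** The skip connection is not the cause. If $(\mu,A)$ solves (1) for $f^*$, then $(\mu,0)$ solves it for the finite teacher $f^*-A$. For this teacher, every minimiser without skip connection is also a minimiser with one. Each example of infinite width therefore gives an example without skip connection.

## 3 Unidimensional data

Let $\rho(x)=\sqrt{1+x^2}$. By Theorem 1 of Boursier and Flammarion (2023), Problem (1) becomes

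$$
\min_f\ \tfrac12\|f-f^*\|_P^2+\lambda\int\rho\,d|f''|.\tag{2}
$$

Leaving the biases unpenalised replaces $\rho$ by $1$ (Savarese et al., 2019). A *kink* of $f$ is a point of the support of $f''$.

**Theorem 2.** *Let $d=1$, let Assumption 1 hold, and let $f^*$ have $k$ kinks.*

1. *If $q$ is convex, then $f_\lambda$ has at most $4k+4$ kinks, for every $\lambda>0$.*
2. *Let $\tau_1<\tau_2$ be consecutive kinks of $f^*$ in $J$ with the same sign $\epsilon$, and assume that $q''<0$ on $[\tau_1,\tau_2]$. For any compact interval $I\subset(\tau_1,\tau_2)$ of positive length and all small enough $\lambda>0$,*
$$
f_\lambda=f^*-\epsilon\lambda q\quad\text{on }I.
$$
*In particular, every point of $I$ is a kink of $f_\lambda$.*

The role of $q$ comes from the certificate $\eta(\tau)=\mathbb E[R(x)(x-\tau)_+]$. It satisfies $\eta''=pR$ and $|\eta|\le\rho$, and kinks can only occur where $|\eta|=\rho$. If $\eta=\rho$ on an interval, then $R=\rho''/p=q$ there. Away from the kinks of the teacher, this gives $f_\lambda''=-\lambda q''$. Since $f_\lambda''$ must be non-negative where $\eta=\rho$, a curved piece can only appear where $q$ is concave.

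**Example 1.**

- For the uniform law on $[-1,1]$, $q''<0$ on $(-\frac12,\frac12)$.
- For $\mathcal N(0,s^2)$, $(\log q)''=s^{-2}-3(1-x^2)/(1+x^2)^2$. This is smallest at $0$, where $q'=0$. Hence $q$ is convex exactly when $s^2\le\frac13$.
- For $\mathcal N(0,1)$, $q''$ has the sign of $x^6-3x^4+9x^2-2$, which is negative on $[-\frac25,\frac25]$.

In the first and last cases, draw the kinks of the teacher independently from $P$, with independent uniform signs. The second part of Theorem 2 then applies with probability tending to one as $k\to\infty$.

Nothing of the sort happens with free biases.

**Theorem 3.** *Replace $\rho$ by $1$ in (2), and let $f^*$ have $k$ kinks. Let $P$ either satisfy Assumption 1 or have a finite support with at least two points. For every $\lambda>0$, some minimiser has at most $4k+4$ kinks.*

### 3.1 Finite samples

Theorem 3 holds for any sample. With penalised biases, the minimiser on a sample is the minimal norm interpolator of its own fitted values. It is thus unique and has at most $n-1$ kinks (Boursier and Flammarion, 2023, Lemma 1 and Theorem 2). A teacher with two kinks can nearly saturate this bound.

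**Theorem 4.** *Consider (2) for the empirical law of $n$ inputs.*

1. *For every $n\ge5$ and $\lambda>0$, there are $n$ inputs and a teacher with at most two kinks for which the minimiser has exactly $n-3$ kinks.*
2. *Fix $p$, $f^*$, $I$ and a small enough $\lambda$ as in the second part of Theorem 2, and draw the inputs independently from $p$. There is $c>0$ such that, almost surely, the minimiser has at least $c(n/\log n)^{1/5}$ kinks for all large $n$.*

In the first statement, Theorem 3 gives a minimiser with at most $12$ kinks once the biases are left out of the penalty.

## 4 Multidimensional data

In dimension one, a suitable input law prevents infinite width. This is no longer possible in higher dimension. We say that $\mu$ *contains an arc* if $\operatorname{supp}\mu\cup(-\operatorname{supp}\mu)$ contains a non-constant $C^1$ curve. Such a measure has uncountably many neurons.

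**Theorem 5.** *Let $d\ge2$ and let Assumption 1 hold. Fix any $f\in L^2(P)$ and $\varepsilon>0$. For every small enough $\lambda>0$, there are a width $k$ and a non-empty open set of parameters $(A,(a_j,\theta_j)_{j\le k})$ such that every corresponding teacher $f^*$ satisfies:*

- *$\|f^*-f\|_P<\varepsilon$;*
- *every minimiser of (1) contains an arc.*

The teachers of Theorem 5 are not explicit. For Gaussian inputs, they can be taken very simple.

**Theorem 6.** *Let $P=\mathcal N(0,I_d)$ with $d\ge2$, and let $-\frac25\le\tau_1<\tau_2\le\frac25$. For every small enough $\lambda>0$, every minimiser of (1) for the teacher*

$$
(e_1\cdot x-\tau_1)_++(e_1\cdot x-\tau_2)_+
$$

*contains an arc. The same holds for all two-neuron teachers whose parameters lie in a neighbourhood of these, which may depend on $\lambda$.*

### 4.1 Arcs of neurons are stable

Both theorems start from a target whose estimator contains a continuum of parallel neurons. A perturbation destroys the parallelism, and one might expect the continuum to split into finitely many close neurons. The next lemma excludes this.

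Write $x=(t,x')\in\mathbb R\times\mathbb R^{d-1}$. For $\beta=(\tau,\omega)\in\mathbb R\times\mathbb R^{d-1}$ and $h\in L^2(P)$, set

$$
\ell_\beta(x')=\tau+\omega\cdot x',\qquad\theta_\beta=(1,-\omega,-\tau),\qquad N(\beta)=|\theta_\beta|,\qquad Th(\beta)=\mathbb E[h\,\sigma_{\theta_\beta}].
$$

The *hyperplane* of a neuron is the set on which it has its kink. For $\theta_\beta$, it is $\{t=\ell_\beta(x')\}$.

**Lemma 2.** *Let $d\ge2$, let Assumption 1 hold and fix $\lambda$. Let $f_0\in L^2(P)$ have estimator $g$ and residual $R_0$, and set $G_0=N-TR_0$. Let $U$ be a closed ball centred at $\beta_0=(\tau_0,0)$. Assume the following.*

- *(a) If $\theta\in\mathbb S^d$ satisfies $|\eta_{R_0}(\theta)|=1$ and its hyperplane passes close enough to $\tau_0e_1$, then $\sigma_\theta$ only depends on $t$.*
- *(b) Near $\tau_0e_1$, $g$ is $C^2$ and $\partial_t^2g>0$.*
- *(c) $Tf_0\in C^4(U)$, $G_0(\tau,0)=0$ for $\tau$ near $\tau_0$, and $\nabla^2_\omega G_0(\beta_0)$ is positive definite.*

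*If $\|f^*-f_0\|_P+\|Tf^*-Tf_0\|_{C^4(U)}$ is small enough, then every minimiser of (1) for $f^*$ contains an arc.*

After the perturbation, the neurons near $\beta_0$ are zeros of a non-negative function $G$, and they lie on a curve. Suppose that two of them are consecutive on this curve, at distance $L$. On the chord between them, $G$ has two double zeros, which forces a weighted integral of its fourth derivative to be non-negative.

The missing neurons contribute a negative term of order $L^3$ to this integral. Only hyperplanes that pass between the two consecutive ones could compensate for it. We show that their contribution is $o(L^3)$, so no gap exists.

To obtain Theorem 5, we build a suitable $f_0$ and approximate it by finite networks in the topology of Lemma 2. This step uses $d\ge2$: a kink that is transverse to a hyperplane is smoothed by integration over that hyperplane.

## 5 Conclusion

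Weight decay maps all finite teachers to finite networks only in dimension one, and only for input laws satisfying a convexity condition. Otherwise, the finite width of empirical minimisers can be due entirely to the finiteness of the sample. The curvature of $\sqrt{1+x^2}$, which makes minimal norm interpolators sparse, is also what creates curved pieces under positive regularisation.

These results concern the exact width of global minimisers for the square loss. They do not exclude accurate approximation by narrow networks, since the curved piece in Theorem 2 has size $O(\lambda)$. For $d\ge2$, we prove that infinite width is robust, but whether it is typical for random teachers remains open.

## A Proofs of Section 2

**Proof of Lemma 1.** Along a minimising sequence, $\mu$ is bounded. So is $A$, because $\|\cdot\|_P$ is a norm on affine functions. The map $\theta\mapsto\sigma_\theta\in L^2(P)$ is continuous, so weak-$*$ compactness gives a minimiser.

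The stated conditions are the first order conditions of the convex problem (1). When they hold, every $R'\in\mathcal C$ satisfies

$$
\mathbb E[f_{\mu,A}R']\le\|\mu\|_{\rm TV}=\mathbb E[f_{\mu,A}R].
$$

Since $f_{\mu,A}/\lambda=f^*/\lambda-R$, this characterises $R$ as the projection. ∎

**Lemma 3.** *Let Assumption 1 hold and let $f^*$ be a finite teacher. Almost surely, every sequence of empirical minimisers $(\mu_n,A_n)$ is bounded, and its weak-$*$ limit points minimise (1). Along a convergent subsequence, $f_{\mu_n,A_n}(x)/\sqrt{1+|x|^2}$ converges uniformly.*

*Proof.* Comparison with the zero network bounds $\mu_n$. The empirical second moment matrix of $z=(x,1)$ has an invertible limit, which then bounds $A_n$.

For bounded $(\mu,A)$, the functions $f_{\mu,A}/|z|$ are uniformly bounded and uniformly Lipschitz in $z/|z|$. They thus form a relatively compact set for the uniform norm, on which pointwise convergence is uniform. Since $\mathbb E|z|^2<\infty$, the law of large numbers on finite nets shows that the empirical objective converges to (1) uniformly on bounded sets. The claims follow. ∎

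Bounded sets of measures with at most $m$ atoms have weak-$*$ limit points with at most $m$ atoms. Lemma 3 therefore implies Corollary 1.

## B Proofs of Section 3

Let $f$ be a minimiser of (2), with residual $R$, and let

$$
\eta(\tau)=\mathbb E[R(x)(x-\tau)_+]=\mathbb E[R(x)(\tau-x)_+].
$$

By Lemma 1, $|\eta|\le\rho$, and $(f'')_\pm$ is supported in $Z_\pm=\{\eta=\pm\rho\}$. Moreover, $\eta''=R\,P$ as measures.

Under Assumption 1, $\eta$ is $C^2$ on $J$, tends to zero at the ends of $J$ and vanishes outside. The sets $Z_\pm$ are then disjoint compact subsets of $J$, and $\eta'=\pm\rho'$ on $Z_\pm$. We write $G=\rho-\eta\ge0$ and $D=q-R$, so that $G''=pD$.

### B.1 Proof of Theorem 2, first part

The real line is covered by $k+1$ closed intervals on which $f^*$ is affine. We show that each of them contains at most four kinks. In the interior of such an interval, $R''=-f''/\lambda$.

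*The sign changes at most once.* Suppose that the interval contains $t_1<t_2<t_3$ with $t_1,t_3\in Z_+$ and $t_2\in Z_-$. Choose $t_1$ and $t_3$ as close to $t_2$ as possible. Then $R$ is convex on $(t_1,t_3)$.

By the Cauchy–Schwarz inequality, every tangent line to $\rho$ lies strictly above $-\rho$. Taylor's formula at $t_1$ and at $t_2$ thus gives

$$
\int_{t_1}^{t_2}(t_2-x)\,pR\,dx<0<\int_{t_1}^{t_2}(x-t_1)\,pR\,dx.
$$

Consequently, $\int_{t_1}^{t_2}(c-x)\,pR\,dx<0$ for every $c\in[t_1,t_2]$. So there is no such $c$ with $R\ge0$ on its left and $R\le0$ on its right. Hence, on $(t_1,t_2)$, $R$ takes a negative value and later a positive one.

The same use of Taylor's formula shows that $R$ takes a negative value on $(t_2,t_3)$. This contradicts convexity. The case of opposite signs is symmetric. The points of $Z_+\cup Z_-$ in the interval therefore form at most two consecutive blocks of constant sign.

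*A block has at most two kinks.* Suppose that $t_1<t_2<t_3$ are kinks in a positive block. Then $D$ is convex on $[t_1,t_3]$ and is not affine near $t_2$. Since $G$ is minimal at each $t_i$,

$$
D(t_2)\ge0,\qquad\int_{t_1}^{t_2}pD=\int_{t_2}^{t_3}pD=0.
$$

By convexity, $D\ge D(t_2)$ on one side of $t_2$, so $D$ vanishes on that side. Convexity then gives $D\ge0$ on the other side, where it must also vanish. This is a contradiction. Negative blocks are symmetric. ∎

### B.2 Proof of Theorem 2, second part

**Lemma 4.** *Let $a<b$ be points of $J$. There is no non-negative $G\in C^1([a,b])$ with $G=G'=0$ at both ends and $G''=pD$ on $(a,b)$, where $D$ is strictly concave.*

*Proof.* If $D\le0$ near $a$, then $G\le0$ there. Both $G$ and $D$ then vanish near $a$, which strict concavity forbids. Thus $D$ takes positive values arbitrarily close to $a$, and likewise to $b$. By concavity, $D>0$ on $(a,b)$. This contradicts $G'(a)=G'(b)$. ∎

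We may assume that $\epsilon=1$, and discard the kinks of $f^*$ outside $J$. Choose $\bar\eta\in C_c^2(J)$ with $|\bar\eta|\le\rho$, equal to $\pm\rho$ at each kink of $f^*$ according to its sign. Then $\bar R=\bar\eta''/p$ belongs to $\mathcal C$ and maximises $R\mapsto\mathbb E[f^*R]$ over $\mathcal C$.

Expanding $\|f^*/\lambda-R_\lambda\|_P^2\le\|f^*/\lambda-\bar R\|_P^2$ gives $\|R_\lambda\|_P\le\|\bar R\|_P$. Hence $f_\lambda\to f^*$ in $L^2(P)$, and $f_\lambda''\to(f^*)''$ as distributions on $J$. In particular, $Z_+$ has points converging to $\tau_1$ and to $\tau_2$.

Suppose that $I\not\subset Z_+$ along a sequence $\lambda\to0$. Let $(a_\lambda,b_\lambda)$ be a component of the complement of $Z_+$ that meets $I$. Along a subsequence, $a_\lambda\to a\ge\tau_1$, $b_\lambda\to b\le\tau_2$, and $R_\lambda$ converges weakly to some $R$.

The residual $R_\lambda$ is convex on $(a_\lambda,b_\lambda)\cap(\tau_1,\tau_2)$, so $q-R_\lambda$ is strictly concave there. By Lemma 4, $(a_\lambda,b_\lambda)$ is not contained in $(\tau_1,\tau_2)$. As it meets $I$, we get $a<b$.

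The weak limit $R$ is convex on $(a,b)$. Also, $\eta_\lambda'(\tau)=-\mathbb E[R_\lambda\mathbf 1_{x>\tau}]$, so the certificates converge in $C^1$ on compact sets. The limit of $\rho-\eta_\lambda$ now contradicts Lemma 4 on $[a,b]$.

Therefore, $\eta_\lambda=\rho$ on $I$ for small $\lambda$. Differentiating twice gives $R_\lambda=q$ on $I$. ∎

### B.3 Proof of Theorem 3

A minimising sequence is bounded in $L^2(P)$ and has derivatives of uniformly bounded variation. It is thus uniformly Lipschitz and locally bounded, and a locally uniform limit is a minimiser. The first order conditions are those above with $\rho=1$. Under Assumption 1, Section B.1 applies with $\rho=1$ and $q=0$.

Let now $P$ have finite support. Replace a minimiser by the linear interpolation of its fitted values, extended without further kinks. This does not increase $\|f''\|_{\rm TV}$. Every kink $t$ is then an input, at which the slope of $\eta$ jumps by $R(t)P(\{t\})$. Since $|\eta|\le1$, we have $R\le0$ at positive kinks and $R\ge0$ at negative kinks.

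Suppose that $f^*$ is affine on an interval containing five consecutive kinks $t_1<\dots<t_5$. By symmetry, assume that $t_3$ is positive. The slope of $R$ strictly decreases at $t_3$, so up to a reflection its right slope is negative.

Then $R<0$ on $(t_3,t_4]$, and $t_4$ is positive. Repeating the argument, $R<0$ on $(t_3,t_5]$ and $t_5$ is positive. Thus $\eta$ is concave on $[t_3,t_5]$ with a corner at $t_4$, although $\eta(t_3)=\eta(t_4)=\eta(t_5)=1$. This is impossible. Each of the $k+1$ affine pieces of $f^*$ therefore contains at most four kinks. ∎

### B.4 Proof of Theorem 4, first part

Set $\delta=\pi/(3(n-3))$ and $\phi_i=-\pi/6+(i-2)\delta$. Take $x_1=-1$, $x_n=1$ and $x_i=\tan\phi_i$ for $2\le i\le n-1$. For $2\le i\le n-2$, let $\psi_i=\phi_i+\delta/2$ and $t_i=\tan\psi_i$.

*The certificate.* Let $\eta$ be piecewise linear with nodes $x_i$, zero outside $(-1,1)$, and equal to $\cos(\delta/2)\rho(x_i)$ at the inner inputs. On $[x_i,x_{i+1}]$ with $2\le i\le n-2$, it is the tangent $x\mapsto\cos\psi_i+x\sin\psi_i$ to $\rho$ at $t_i$.

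On $[x_1,x_2)$, it lies strictly below the tangent of angle $\phi_2-\delta/2$. Indeed, this tangent agrees with $\eta$ at $x_2$ and is positive at $-1$. The right end is symmetric. Thus $0\le\eta\le\rho$, and $\eta=\rho$ exactly at the $t_i$.

Let $R_i$ be $n$ times the jump of $\eta'$ at $x_i$. Then $R\in\mathcal C$ and its certificate is $\eta$. With $K=2n\sin(\delta/2)$, we have

$$
R_i=K\cos\phi_i\quad(3\le i\le n-2),\qquad R_2=R_{n-1}<K\cos(\pi/6).
$$

*The estimator.* Define

$$
h(x)=\sum_{i=2}^{n-2}a_i(x\cos\psi_i-\sin\psi_i)_+,\qquad a_i=\sin\tfrac\delta2\left[\left(2+\tfrac1{\cos\delta}\right)\cos2\psi_i-1\right].
$$

Each $a_i$ is positive, since $\cos2\psi_i\ge\frac12$. For $3\le i\le n-2$, the numbers $u_i=h(x_i)\cos\phi_i$ satisfy

$$
u_{i+1}+u_{i-1}-2u_i\cos\delta=(a_{i-1}+a_i)\sin\tfrac\delta2=(1-\cos\delta)\big[(1+2\cos\delta)\cos2\phi_i-1\big].
$$

The sequence $-\cos^2\phi_i$ satisfies the same recursion. The homogeneous solutions $\cos\phi_i$ and $\sin\phi_i$ correspond to affine functions. After adding an affine function to $h$, we thus have $h(x_i)=-\cos\phi_i$ at all inner inputs.

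Now set

$$
f=\lambda Kh+c\,(t_2-x)_++c\,(x-t_{n-2})_+,
$$

where $c>0$ is chosen so that $f(x_2)=-\lambda R_2$. By symmetry, the labels $f(x_i)+\lambda R_i$ vanish at all inner inputs. They are therefore the values of a teacher $c_1(x_2-x)_++c_2(x-x_{n-1})_+$.

The kinks of $f$ are the $n-3$ points $t_i$, and they are all positive. By Lemma 1, $f$ is the minimiser. ∎

### B.5 Proof of Theorem 4, second part

Assume that $\epsilon=1$. Let $P_n$, $f_n$, $R_n$ and $\eta_n$ be the empirical law, minimiser, residual and certificate. By Lemma 3, the $f_n$ are uniformly Lipschitz, and $f_n\to f_\lambda$ and $\eta_n\to\rho$ uniformly on $I$.

For large $n$, the kinks of $f_n$ in $I$ are thus positive. As $f_\lambda$ is strictly convex on $I$, the longest subinterval of $I$ without kinks has length tending to zero.

Let $a<b$ be consecutive kinks in $I$, with midpoint $m$ and distance $L$. The function $G=\rho-\eta_n\ge0$ vanishes at $a$ and $b$, and its slope has jumps of size $O(1/n)$. Its one-sided derivatives at $a$ and $b$ are therefore $O(1/n)$.

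Let $\varphi$ be $|x-m|$ minus its projection on affine functions in $L^2(P|_{[a,b]})$. Then $|\varphi|\le CL$ and $|\varphi'|\le C$. Moreover, $\varphi(m+Lu)/L\to|u|-\frac14$ uniformly as $L\to0$. Integration by parts gives

$$
\int_{(a,b)}\varphi\,dG'=2G(m)+O(L/n)\ge-CL/n.
$$

On the other hand, $dG'=(q-R_n)\,dP+R_n\,d(P-P_n)$, and $R_n$ is affine on $[a,b]$. By a Taylor expansion of $q$, the first term contributes

$$
\int_a^b\varphi\,q\,dP=\left(\frac{q''(m)p(m)}{192}+o(1)\right)L^4\le-cL^4.
$$

The second term contributes at most $CL$ times the supremum of $|P-P_n|$ over subintervals of $[a,b]$. Apply Bernstein's inequality to all intervals whose ends are quantiles of $P$ of order $j/n$. By the Borel–Cantelli lemma, almost surely for large $n$, this supremum is at most $C(\sqrt{L\log n/n}+\log n/n)$, simultaneously for all $[a,b]\subset I$.

Altogether, $L^3\le C(\sqrt{L\log n/n}+\log n/n)$, so $L\le C(\log n/n)^{1/5}$. The gaps between consecutive kinks eventually cover at least half of $I$, which proves the claim. ∎

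## C Proofs of Section 4

### C.1 Regularity of the certificates

Let $h$ be continuous with $|h|\le Ce^{\kappa|x|/4}$. Differentiating twice in a direction $v\in\mathbb R^d$ gives

$$
\partial_v^2Th(\beta)=\int\ell_v(x')^2\,(ph)(\ell_\beta(x'),x')\,dx'.\tag{3}
$$

Suppose that functions $h_m$ are uniformly Lipschitz and converge locally uniformly. By (3), the $Th_m$ then converge in $C^2$ on bounded sets, with uniformly Lipschitz Hessians.

For a continuous $Q$ on $\mathbb R^{d-1}$ with $|Q|\le Ce^{-\kappa'|x'|}$, set

$$
I_Q(c,y)=\frac1{|y|}\int_{\{c+y\cdot x'=0\}}Q,\qquad\text{so that}\qquad|I_Q(c,y)|\le\frac{C'}{|y|}e^{-\kappa'|c|/(2|y|)}.\tag{4}
$$

Extended by zero at $y=0$, this function is continuous on $\{(c,y)\ne0\}$. On that set, the gradient of $\int_{\{c+y\cdot x'>0\}}Q$ is $I_{(1,x')Q}(c,y)$.

**Lemma 5.** *The derivatives of $T\sigma_\theta(\beta)$ in $\beta$, up to order four, exist and are jointly continuous on $\{(\theta,\beta):\theta\notin\mathbb R\theta_\beta\}$.*

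*Proof.* Write $\theta=(w_1,w',b)$. On the hyperplane $t=\ell_\beta(x')$, we have $\sigma_\theta=(c+y\cdot x')_+$, where $(c,y)=(b+w_1\tau,\,w'+w_1\omega)$. This pair vanishes only if $\theta\in\mathbb R\theta_\beta$.

Thus (3) integrates $(c+y\cdot x')_+$ against a function that is $C^2$ in $\beta$, with exponentially decaying derivatives. Two more derivatives produce integrals of the same type, integrals over half-spaces, and terms $I_Q(c,y)$. All of them are continuous. ∎

### C.2 Proof of Lemma 2

Suppose that the lemma fails. There are then targets $f_m\to f_0$ in the stated norm, with minimisers $(\mu_m,A_m)$ that contain no arc. These minimisers are bounded, and we pass to subsequences freely.

Projections are non-expansive, so the residuals satisfy $R_m\to R_0$ in $L^2(P)$. Hence the estimators converge to $g$, and $\eta_{R_m}\to\eta_{R_0}$ uniformly on $\mathbb S^d$. In particular, the supports of the $\mu_m$ only accumulate on $\{|\eta_{R_0}|=1\}$. Set $G_m=N-TR_m\ge0$.

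**Step 1: separating the nearby neurons.** Let $B=\{|\tau-\tau_0|<r,\ |\omega|<r\}\subset U$. Choose $r$ so small that the following hold on $\bar B$: condition (a) applies to the hyperplanes, $TR_0>0$, $\nabla_\omega^2G_0\succ0$ and $G_0(\tau,0)=0$.

For large $m$, $\mu_m$ is non-negative on the directions $\pm\theta_\beta$ with $\beta\in B$. Since $\sigma_{-\theta}-\sigma_\theta$ is affine, we can write

$$
f_{\mu_m,A_m}=u_m+A_m'+\int\sigma_\theta\,d\mu_m'(\theta),\qquad u_m=\int_B\sigma_{\theta_\beta}\,d\nu_m(\beta).
$$

Here, $\nu_m\ge0$, $G_m=0$ on $\operatorname{supp}\nu_m$, and $\mu_m'$ gathers the remaining directions. We may assume that $\nu_m$, $\mu_m'$ and $A_m'$ converge, weakly for the measures, to $\nu$, $\mu'$ and $A'$.

By (a), $\omega\to0$ uniformly on $\operatorname{supp}\nu_m$. So $u_m$ converges to a function $u(t)$ with $u''=\nu$. Again by (a), the hyperplanes of $\mu'$ avoid a neighbourhood of $\tau_0e_1$, on which $g-u$ is therefore affine. By (b), $u$ is $C^2$ near $\tau_0$ and $u''(\tau_0)>0$.

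We now have

$$
\lambda G_m=S_m+Tu_m,\qquad S_m=\lambda N-Tf_m+TA_m'+\int T\sigma_\theta\,d\mu_m'(\theta).
$$

By Lemma 5, $S_m$ converges in $C^4$ on compact subsets of $B$ to some $S$. By (3), $G_m\to G_0$ in $C^2$ on these sets, with uniformly Lipschitz Hessians.

Let $p_1$ be the marginal density of $t$. Formula (3) gives $\partial_\tau^2Tu(\tau,0)=p_1(\tau)u(\tau)$. Since $G_0(\tau,0)=0$, we obtain

$$
\partial_\tau^4S(\beta_0)=-(p_1u)''(\tau_0).\tag{5}
$$

**Step 2: the neurons lie on a curve.** The function $G_0$ is minimal on $B\cap\{\omega=0\}$. Hence $\nabla_\omega G_0$ and $\partial_\tau\nabla_\omega G_0$ vanish there.

Consider the box $|\tau-\tau_0|\le r/2$, $|\omega|\le r/2$. By strict convexity in $\omega$ and the implicit function theorem, the solutions of $\nabla_\omega G_m=0$ in this box form a graph $\omega=W_m(\tau)$, with

$$
W_m'=-(\nabla_\omega^2G_m)^{-1}\partial_\tau\nabla_\omega G_m.
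$$

Thus $W_m\to0$ in $C^1$, and the $W_m'$ are uniformly Lipschitz. Every point of $\operatorname{supp}\nu_m$ with $|\tau-\tau_0|\le r/2$ lies on this graph, because it minimises $G_m$.

Since $\nu$ has a positive density near $\tau_0$, the support of $\nu_m$ has distinct points converging to $\beta_0$. It contains no arc of the graph, so it has a gap between these points. Write the ends of this gap as $\beta_m$ and $\beta_m+Lv$, where $L>0$ and $v$ has first coordinate $1$. Both $L$ and $v$ depend on $m$, and $\beta_m\to\beta_0$, $L\to0$, $v\to(1,0)$.

**Step 3: an inequality on the chord.** For $\psi$ on $[0,L]$ with a derivative of bounded variation, define

$$
\Lambda(\psi)=L\big(\psi(0)+\psi(L)\big)-2\int_0^L\psi=\int_{(0,L)}s(L-s)\,d\psi'(s).
$$

The function $\gamma(s)=G_m(\beta_m+sv)$ has local minima at $0$ and $L$. At both points, $\gamma'=0$ and $\gamma''\ge0$. Therefore,

$$
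\Lambda(\gamma'')\ge0.\tag{6}
$$

We now compute $\lambda\Lambda(\gamma'')$. The term $S_m$ contributes $\frac{L^3}6(\partial_\tau^4S(\beta_0)+o(1))$. By (3), the term $Tu_m$ contributes

$$
\int\ell_v^2\ \Lambda\Big(s\mapsto(pu_m)(\ell_{\beta_m}+s\ell_v,\,x')\Big)\,dx'.
$$

Expand $\partial_t^2(pu_m)=u_m\partial_t^2p+2\partial_tu_m\partial_tp+p\,\partial_t^2u_m$, where the last term is a measure in $t$.

For fixed $x'$, the convex functions $u_m(\cdot,x')$ converge to $u$, which is differentiable at $\tau_0$. Their one-sided slopes at any points tending to $\tau_0$ thus tend to $u'(\tau_0)$. By dominated convergence, the first two terms contribute $\frac{L^3}6\big((up_1''+2u'p_1')(\tau_0)+o(1)\big)$. With (5), we get

$$
\lambda\Lambda(\gamma'')=-\frac{L^3}6\big(p_1(\tau_0)u''(\tau_0)+o(1)\big)+X_m,\tag{7}
$$

where $X_m$ is the contribution of $p\,\partial_t^2u_m$.

**Step 4: crossing hyperplanes are negligible.** Let $E_\beta$ be the set of $x'$ for which $\ell_\beta(x')$ lies strictly between $\ell_{\beta_m}(x')$ and $\ell_{\beta_m+Lv}(x')$. For $x'\in E_\beta$, the neuron $\beta$ has one slope jump in $s\in(0,L)$, of size $|\ell_v(x')|$. Otherwise, it has none. Hence

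$$
0\le X_m\le CL^2\int\!\!\int_{E_\beta}e^{-\kappa|x'|/2}\,dx'\,d\nu_m(\beta).\tag{8}
$$

The set $E_\beta$ is empty at the two ends of the gap. For any other $\beta=(\tau,\omega)\in\operatorname{supp}\nu_m$, write

$$
\beta-\beta_m=\Delta\,(1,\zeta_0),\qquad\beta-\beta_m-Lv=(\Delta-L)(1,\zeta_1).
$$

Because the gap is empty, $\Delta\notin[0,L]$. So $E_\beta$ is the set where $1+\zeta_0\cdot x'$ and $1+\zeta_1\cdot x'$ have opposite signs. We claim that, uniformly in $\beta$,

$$
|\zeta_0|+|\zeta_1|=o(1),\qquad|\zeta_0-\zeta_1|\le CL.
$$

If $|\tau-\tau_0|\le r/2$, then $\zeta_0$ and $\zeta_1$ are averages of $W_m'$ over two intervals that share one end, the other ends being at distance $L$. The claim follows from Step 2. Otherwise, $|\Delta|$ and $|\Delta-L|$ exceed $r/4$, and the claim follows from $\omega=o(1)$.

Every point of $E_\beta$ lies on a hyperplane $1+\zeta_s\cdot x'=0$, where $\zeta_s=(1-s)\zeta_0+s\zeta_1$ and $s\in[0,1]$. The area formula and (4), with $Q=|x'|e^{-\kappa|x'|/2}$, give

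$$
\int_{E_\beta}e^{-\kappa|x'|/2}\,dx'\le|\zeta_0-\zeta_1|\int_0^1I_Q(1,\zeta_s)\,ds=o(L).
$$

The masses of the $\nu_m$ are bounded, so (8) yields $X_m=o(L^3)$. Then (7) is negative for large $m$, which contradicts (6). ∎

### C.3 Lifting certificates and approximating targets

**Lemma 6.** *Let $\eta\in C^2(\mathbb R)$ satisfy $|\eta|\le\rho$, with $\eta''$ bounded and $(1+|t|)\eta''$ integrable. Assume that*

$$
\eta(\tau)=\int(t-\tau)_+\eta''(t)\,dt=\int(\tau-t)_+\eta''(t)\,dt.
$$

*Let $\psi$ be a centred probability density on $\mathbb R^{d-1}$ with covariance $s^2I$, where $s\le1$. Assume that $R=\eta''(t)\psi(x')/p$ belongs to $L^2(P)$.*

*Then $R\in\mathcal C$, and $|\eta_R(\theta)|<|\theta|$ for every $\theta=(w_1,w',b)$ with $w'\ne0$. If $\eta=\rho$ near $\tau_0$, then $G=N-TR$ satisfies $G(\tau,0)=0$ near $\tau_0$ and*

$$
\nabla_\omega^2G(\tau_0,0)=\frac{1+\tau_0^2-s^2}{\rho(\tau_0)^3}\,I.
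$$

*Proof.* The equality of the two integrals shows that $R$ is orthogonal to affine functions.

Set $H(w_1,b)=|w_1|\eta(-b/w_1)$, with $H(0,b)=0$. Then $|H|\le\sqrt{w_1^2+b^2}$ and

$$
\eta_R(\theta)=\int H(w_1,b+w'\cdot x')\,\psi(x')\,dx'.\tag{9}
$$

Jensen's inequality gives $|\eta_R(\theta)|\le\sqrt{w_1^2+b^2+s^2|w'|^2}$, strictly if $w'\ne0$.

Finally, $TR(\tau,\omega)=\int\eta(\tau+\omega\cdot x')\psi(x')\,dx'$. This gives $G(\tau,0)=\rho(\tau)-\eta(\tau)$, and a Hessian equal to $(1/\rho-s^2\rho'')(\tau_0)\,I$. ∎

The next lemma is an approximation by duality and unique continuation, in the spirit of Dipierro et al. (2017).

**Lemma 7.** *Let $U$ be a closed ball contained in $\{|\omega|\le\frac12\}$, and let $\Omega=\{\xi=(\xi_1,\xi')\in\mathbb R^d:|\xi_1|<|\xi'|\}$. Consider the Banach space*

$$
\mathcal X=\{h\in L^2(P):Th\in C^4(U)\},\qquad\|h\|_{\mathcal X}=\|h\|_P+\|Th\|_{C^4(U)}.
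$$

*Every $C^2$ function with bounded first and second derivatives is a limit in $\mathcal X$ of finite networks whose hidden weights $w_j$ lie in $\Omega$.*

*Proof.* Let $\mathcal V$ be the closure of these networks in $\mathcal X$. For $\xi\in\Omega$, the neuron $(\xi\cdot x-b)_+$ belongs to $\mathcal X$ and is continuous in $b$, by Lemma 5.

For $b>0$, this neuron vanishes on $|x|\le b/|\xi|$. Moreover, the vector $y$ in the proof of Lemma 5 has norm at least $|\xi'|/2$. By (3) and (4), its norm in $\mathcal X$ thus decays exponentially as $b\to+\infty$.

For $F=\cos$ or $F=\sin$, the integral in

$$
F(\xi\cdot x)=F(0)+F'(0)\,\xi\cdot x+\int_0^\infty\big[F''(b)(\xi\cdot x-b)_++F''(-b)(-\xi\cdot x-b)_+\big]\,db
$$

therefore converges in $\mathcal X$. Hence $F(\xi\cdot x)\in\mathcal V$.

Let $\mathcal Y$ be the space of $C^2$ functions $h$ such that $e^{-\kappa|x|/4}\partial^\alpha h\to0$ at infinity for $|\alpha|\le2$, with the corresponding weighted uniform norm. Differentiating (3) shows that $\mathcal Y$ embeds continuously in $\mathcal X$. It remains to prove that the trigonometric functions above span a dense subspace of $\mathcal Y$.

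A continuous linear form on $\mathcal Y$ can be written $h\mapsto\sum_{|\alpha|\le2}\int e^{-\kappa|x|/4}\partial^\alpha h\,dm_\alpha$, with finite measures $m_\alpha$. It is a tempered distribution, whose Fourier transform is real analytic on $\mathbb R^d$.

If the form vanishes on our trigonometric functions, this Fourier transform vanishes on the non-empty open set $\Omega$, hence everywhere. The form then vanishes on $C_c^\infty$, which is dense in $\mathcal Y$. The Hahn–Banach theorem concludes the proof. ∎

### C.4 Proof of Theorem 5

By Lemma 7, finite networks are dense in $L^2(P)$. Choose $\bar f=A+\sum_{j=1}^Ma_j\sigma_{\theta_j}$ with $\|\bar f-f\|_P<\varepsilon/4$, where $M\ge1$, $a_j\ne0$, $w_j\ne0$ and $|\theta_j|=1$. Up to changing the sign of all targets, $a_1>0$.

Let $H_j$ be the hyperplane of $\theta_j$, and let $o_j$ be its closest point to the origin. After a small perturbation, $o_j\notin H_i$ for $i\ne j$. Choose closed balls $B_j$ centred at $o_j$ that avoid all the other $H_i$. Then choose disjoint symmetric open neighbourhoods $V_j\subset\mathbb S^d$ of $\{\pm\theta_j\}$, whose hyperplanes avoid all $B_i$ with $i\ne j$.

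**Step 1: a certificate.** Fix $j$ and rotate the coordinates so that $H_j=\{t=\tau_j\}$ and $o_j=\tau_je_1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $\tau_j$, and supported in $[\tau_j-\delta,\tau_j+\delta]$.

Apply Lemma 6 to $\eta=\chi\rho$ and to a fixed smooth $\psi$ with small support and $s<1$. For small $\delta$, we obtain a $C^2$ function $R^{(j)}\in\mathcal C$ supported in $B_j$. It is orthogonal to affine functions, so its certificate vanishes on $V_i$ for $i\ne j$.

By (9), for $\theta\in\mathbb S^d$,

$$
|\eta_{R^{(j)}}(\theta)|\le C\int\mathbf 1\{|w_1\tau_j+b+w'\cdot x'|\le\delta\}\,\psi(x')\,dx'.
$$

Outside $V_j$, the vector $(w_1\tau_j+b,w')$ is bounded away from zero. The right side thus tends to zero uniformly there as $\delta\to0$.

Set $R_0=\sum_j\operatorname{sign}(a_j)R^{(j)}$, with $\delta$ small. Then $\eta_{R_0}=\operatorname{sign}(a_j)\,\eta_{R^{(j)}}$ on $V_j$, and $|\eta_{R_0}|\le\frac12$ on the rest of the sphere. In particular, $R_0\in\mathcal C$.

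**Step 2: a target with an arc.** Use coordinates in which the first neuron is a positive multiple of $(t-\tau_0)_+$. Let $g$ be obtained from $\bar f$ by convolving this neuron in $t$ with a smooth, compactly supported probability density that is positive at $0$.

If this density is narrow enough, then $\|g-\bar f\|_P<\varepsilon/4$, and $\eta_{R_0}=1$ at all the resulting normalised neurons. By Lemma 1, the target

$$
f_0=g+\lambda R_0
$$

has estimator $g$ and residual $R_0$. For small $\lambda$, we have $\|f_0-f\|_P<3\varepsilon/4$.

Let $U$ be a small closed ball centred at $(\tau_0,0)$, whose directions lie in $V_1$. The function $f_0$ is the sum of the neurons $j\ge2$ and of a $C^2$ function with bounded first and second derivatives. Hence $Tf_0\in C^4(U)$, by Lemmas 5 and 7.

Lemma 6 gives the rest of condition (c) in Lemma 2. It also gives condition (a), because a neuron with $|\eta_{R_0}|=1$ whose hyperplane meets $B_1$ belongs to $V_1$. Condition (b) holds by construction.

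**Step 3: finite teachers.** Approximate the $C^2$ part of $f_0$ using Lemma 7, and keep the neurons $j\ge2$. This gives a finite teacher within $\varepsilon/4$ of $f_0$ in $L^2(P)$, and close enough to $f_0$ in $\mathcal X$ for Lemma 2 to apply.

None of its neurons is parallel to a $\theta_\beta$ with $\beta\in U$. By Lemma 5, it therefore depends continuously in $\mathcal X$ on its parameters. Both conclusions thus hold on an open set of parameters. ∎

### C.5 Proof of Theorem 6

Let $f_0$ be the stated teacher, which only depends on $t$. Let $g$, $R$ and $\eta$ be its univariate estimator, residual and certificate for the law $\mathcal N(0,1)$. Fix $\tau_0\in(\tau_1,\tau_2)$ with $\tau_0\ne0$.

By Example 1 and Section B.2, for small $\lambda$ we have $\eta=\rho$ and $g''=-\lambda q''>0$ near $\tau_0$.

Apply Lemma 6 with the standard Gaussian density as $\psi$. It shows that $x\mapsto R(t)$ belongs to $\mathcal C$ in dimension $d$. By Lemma 1, $g(t)$ is then also the estimator in dimension $d$.

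Lemma 6 gives condition (a) and the properties of $G_0$ in (c), the Hessian being $\tau_0^2\rho(\tau_0)^{-3}I\succ0$. Condition (b) holds because $g''>0$ near $\tau_0$.

Finally, take a ball $U$ around $(\tau_0,0)$ that avoids $(\tau_1,0)$ and $(\tau_2,0)$. By Lemma 5, $Tf_0\in C^4(U)$, and the teacher depends continuously on its parameters in the norm of Lemma 2. That lemma concludes the proof. ∎
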